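# The On-line Complexity of Stabilizing Constrained LPV Systems: Finite-Step Control and Conditional Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

How much on-line computation is needed to stabilize a constrained LPV system if off-line computation is free? We study polytopic systems with $m$ inputs, a measured but arbitrarily varying scheduling signal, and a controlled $(1-\varepsilon)$-contractive set. For one scheduling variable and symmetric constraints, a finite-step predictive controller stabilizes the entire maximal contractive set at an on-line cost of $(2m)^{O(1/\varepsilon)}$, up to a polynomial in the size of the data. Its horizon does not depend on the state dimension. If decoding linear codes requires exponential-size circuits, this cost is worst-case optimal up to the constant in the exponent, for every $m$ and all small $\varepsilon$. The lower bound covers all deterministic causal controllers that satisfy the constraints on an exponentially shrunken copy of the contractive set. Without any hypothesis, we prove that such controllers can always have polynomial cost if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, already for a single input.

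## 1 Introduction

The dynamics of a *linear parameter-varying* (LPV) system $x(k+1)=A(\theta(k))x(k)+Bu(k)$ depend on a scheduling signal $\theta$ whose present value is measured and whose future is unknown. Min-max *model predictive control* (MPC) accounts for all futures by optimizing over a scenario tree [1], which grows exponentially with the horizon. Much of the literature on LPV MPC aims to avoid this cost with little loss in what can be stabilized.

Tube MPC has a complexity linear in the horizon, but it relies on contractive sets, which can be very complex in high dimension. Hanema, Lazar and Tóth [2] therefore proposed periodic sequences of simpler, finite-step contractive sets. Richer tubes were considered in [3], and periodic scenario trees with ellipsoidal sets in [4]. The maximal domain of attraction is recovered in [5] by placing a full polyhedral description of it in the on-line problem. Without constraints, controllers with a sufficiently long memory are non-conservative [6]. These works leave open how far a longer period, or any other device, can reduce the on-line effort.

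Known hardness results in this area mostly concern off-line questions, such as deciding stability [7, 8] or verifying invariance [9]. They do not exclude that a controller is cheap to run once it has been found. The closest precedent that we know for an on-line lower bound is due to Papadimitriou and Tsitsiklis [10]. It concerns optimal policies for partially observed Markov decision processes. Here, in contrast, the state is known, the problem is convex, and only constraint satisfaction is required.

This paper determines the on-line cost in terms of the number of inputs $m$ and the contraction margin $\varepsilon$. For one scheduling variable, symmetric constraints, and the cost model of Section 2.3, the results are as follows.

1. A cost of $(2m)^{O(1/\varepsilon)}$ suffices on the whole maximal $(1-\varepsilon)$-contractive set. For comparison, replacing that set by its John ellipsoid leads to $n^{O(1/\varepsilon)}$ scenarios for $n$ states.
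2. A cost of $(2m)^{\Omega(1/\varepsilon)}$ is necessary for small $\varepsilon$, if decoding linear codes is exponentially hard.
3. Polynomial cost is achievable if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Under the non-uniform exponential time hypothesis, a cost of $2^{O(\varepsilon^{-\gamma})}$ is impossible for every $\gamma<1$. Both statements hold for $m=1$.

The lower bounds allow any period, memory and parameterization. They only require the constraints to hold from an exponentially small neighborhood of the origin. They follow from an unconditional construction of stabilizable plants in which the scheduling signal repeatedly poses a question and can amplify the state by refuting the controller's answer.

Section 2 introduces the setting. The predictive controller is given in Section 3, and the lower bounds and the main theorem in Section 4. Section 5 illustrates the problem sizes. All proofs are collected in the Appendix.

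## 2 Preliminaries

### 2.1 Notation and basic definitions

The unit ball of the $\infty$-norm is $\mathbb B$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. A PC-set is a compact convex set with the origin in its interior. Its gauge is $\psi_S(x)=\inf\{\gamma\ge0\mid x\in\gamma S\}$, and $\|x\|_S=\max\{\psi_S(x),\psi_S(-x)\}$ is a norm. The length of a word $\omega$ is $|\omega|$. The class $\mathsf{PSPACE}$ consists of the problems solvable in polynomial space, and $\mathsf{P/poly}$ of those having Boolean circuits of polynomial size.

### 2.2 Problem setup

Consider the system
$$x(k+1)=A(\theta(k))x(k)+Bu(k),\qquad k\in\mathbb N,\tag{1}$$
with $A(\cdot)$ affine and with constraints $x(k)\in\mathbb X\subset\mathbb R^n$ and $u(k)\in\mathbb U\subset\mathbb R^m$.

**Assumption 1.** (i) The signal $\theta$ varies arbitrarily in a polytope $\Theta$ with vertices $\bar\theta^1,\dots,\bar\theta^q$, $q\ge2$. (ii) The sets $\mathbb X$ and $\mathbb U$ are polytopic PC-sets given by inequalities, and $\alpha\ge1$ satisfies $-\mathbb X\subseteq\alpha\mathbb X$ and $-\mathbb U\subseteq\alpha\mathbb U$.

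A *controller* is any sequence of maps $(x(0),\theta(0),\dots,\theta(k))\mapsto u(k)$. This includes every deterministic state feedback, whether static, periodic or dynamic. A controller is *safe* on a set if the constraints hold at all times, for all initial states in that set and all scheduling signals.

**Definition 2.** Let $\lambda\in(0,1)$. A PC-set $S\subseteq\mathbb X$ is *$\lambda$-contractive* if for all $(x,\theta)\in S\times\Theta$ there is a $u\in\mathbb U$ with $A(\theta)x+Bu\in\lambda S$. The *margin* is $\varepsilon=1-\lambda$.

If such sets exist, the closed convex hull of their union is the largest one, denoted by $S_\lambda$. The set $-S_\lambda/\alpha$ is also $\lambda$-contractive, so $-S_\lambda\subseteq\alpha S_\lambda$.

### 2.3 On-line cost

An *instance* $I$ consists of rational data for (1) with $\alpha=1$, a margin $\varepsilon$ whose reciprocal is an integer, and an integer $L\ge1$ such that $2^{-L}\mathbb B\subseteq S_\lambda$. Its size $|I|$ is its bit length plus $L$.

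**Definition 3.** A *scheme* for a class of instances assigns a controller to each instance, with no restriction on how it is found. The scheme has *on-line cost* at most $C(I)\ge1$ if there is a polynomial $P$ with the following property. For all $I$, $k$ and $p$, some Boolean circuit with at most
$$C(I)\,P(|I|+k+p)$$
gates computes $u(k)$ to within $2^{-p}$ from $p$-bit rational values of $x(0),\theta(0),\dots,\theta(k)$. The scheme is *weakly safe* if each controller is safe on $2^{-|I|}S_\lambda$.

Precomputed data are charged when they are used, since they form part of the circuit. The circuit may change arbitrarily with $k$, so a long period is free.

## 3 Finite-step MPC with a dimension-free horizon

Let $S=S_\lambda$. Along one scenario of length $N$, the inputs can move the final state only within a subspace of dimension at most $mN$. We describe $S$ on these subspaces only. The next lemma combines a maximal-determinant (Auerbach) basis with the tensor-power device of Barvinok [11].

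**Lemma 4.** Let $\mathcal F\subset\mathbb R^n$ be finite, let $\mathcal E$ be a subspace of dimension at most $d$, let $t\ge1$ be an integer, and put $D=\binom{d+t-1}{t}$. There is a subset $\mathcal F'\subseteq\mathcal F$ with at most $D$ elements such that
$$\max_{f\in\mathcal F}|f^\top y|\le D^{1/t}\max_{f\in\mathcal F'}|f^\top y|\qquad\text{for all }y\in\mathcal E.$$

Fix a finite set $\mathcal F$ satisfying
$$\max_{f\in\mathcal F}|f^\top x|\le\|x\|_S\le2\max_{f\in\mathcal F}|f^\top x|\qquad\text{for all }x.\tag{2}$$
For words $\omega$ over $\{1,\dots,q\}$, define the predictions
$$x_\emptyset=x,\qquad x_{\omega a}=A(\bar\theta^a)x_\omega+Bu_{\omega a}.$$
For $|\omega|=N$, let $\mathcal E_\omega$ be the subspace of all $x_\omega$ obtained from $x=0$ with unconstrained inputs. Select $\mathcal F_\omega\subseteq\mathcal F$ off-line by applying Lemma 4 to $\mathcal E_\omega$ with $d=mN$.

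At each time $jN$, the controller sets $x=x(jN)$ and solves the *linear program* (LP)
$$\begin{aligned}\min_{\gamma\ge0,\,(u_\omega)}\ \gamma\quad\text{s.t.}\quad&x_\omega\in\gamma\mathbb X,&&0\le|\omega|\le N,\\&u_\omega\in\gamma\mathbb U,&&1\le|\omega|\le N,\\&|f^\top x_\omega|\le\alpha\lambda^N\gamma,&&|\omega|=N,\ f\in\mathcal F_\omega.\end{aligned}\tag{3}$$
It then interpolates in the tree, much as in [4]. For $0\le i<N$, write $\theta(jN+i)=\sum_a\eta_{i,a}\bar\theta^a$ with convex multipliers, put $\eta_\omega=\eta_{0,a_0}\cdots\eta_{i,a_i}$ for $\omega=a_0\cdots a_i$, and apply
$$u(jN+i)=\sum_{|\omega|=i+1}\eta_\omega u_\omega.\tag{4}$$
Optimizers and multipliers are chosen lexicographically smallest.

**Theorem 5.** Let Assumption 1 hold and let $S=S_\lambda$ exist. Suppose that $N$ and $t$ satisfy
$$\alpha\,(1+4D^{1/t})\,\lambda^N\le\tfrac12,\qquad D=\tbinom{mN+t-1}{t}.\tag{5}$$
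Then (3) is always feasible, and under (3)–(4),
$$(x(k),u(k))\in2^{-\lfloor k/N\rfloor}\,\psi_S(x(0))\,(\mathbb X\times\mathbb U)\qquad\text{for all }k.$$
In particular, the controller is safe and exponentially stabilizing on all of $S_\lambda$.

For large $n$, the terminal conditions in (3) describe unbounded sets, and $\gamma\le1$ does not certify that a state is safe. The controller works on $S_\lambda$ without having to recognize that set.

**Corollary 6.** Condition (5) can be met with
$$N=\lceil\varepsilon^{-1}\ln(50\alpha m^2)\rceil,\qquad D\le64^N.$$
The LP then has at most $2mq^N$ variables and $2(64q)^N$ terminal inequalities, whatever the state dimension. On the instances of Section 2.3, this gives a scheme with on-line cost $q^{O(\log(2m)/\varepsilon)}$.

## 4 Lower bounds for arbitrary controllers

### 4.1 Protocols

**Definition 7.** A *protocol* has a question $w\in\{0,1\}^\nu$, $\nu\ge1$, a claim $\sigma\in\{0,1\}$, and a string $y$ of one-bit moves. Each position of $y$ is designated as a *prover move* or a *coin move*. A circuit of XOR gates, AND gates and constants accepts or rejects $(w,\sigma,y)$.

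The value $\mathrm{val}(w,\sigma,y')$ of a prefix $y'$ is the output of the circuit if $y'$ is complete. Otherwise it is the maximum (prover move) or the mean (coin move) of the values of the two extensions of $y'$. We require that every $w$ has a bit $F(w)$ with
$$\mathrm{val}(w,1-F(w),\emptyset)\le\tfrac14.$$
The protocol *proves* the partial function $f$ defined by $f(w)=\sigma$ whenever $\mathrm{val}(w,\sigma,\emptyset)=1$. Its *length* is $T=\nu+1+|y|+2\,(\text{number of AND gates})$.

Thus $F$ extends $f$. A *record* is a string $(w,\sigma,y,g)\in\{0,1\}^T$. It is *correct* if the circuit accepts and $g$ lists the two input values of each AND gate in turn. Records can be checked by fingerprinting, as in the one-way proof systems that Condon [12] related to matrix products.

**Lemma 8.** For $\delta\in(0,1)$ there are $R\le2T/\delta$ deterministic automata, each with $O(TR)$ states, such that the fraction $\mathrm{acc}(\omega)$ of them accepting a string $\omega$ satisfies the following: it is $1$ for correct records, at most $\delta$ for all other strings, and $0$ if $|\omega|\ne T$. The automata keep track of the position. The same holds if $\sigma$ is placed before $w$.

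We call the linear representation of these automata the *checker*. Its state is a vector indexed by all automaton states, initially with weight $1/R$ on each start state. A letter moves the weights along the transitions. The total weight on accepting states is then $\mathrm{acc}(\omega)$.

### 4.2 From protocols to plants

A vector is called *simple* if each entry is $0$ or $\pm1/i$, with $i$ a positive integer not exceeding the dimension.

**Definition 9.** A *round system* is a switched system $\xi^+=M_a\xi+Ev$ with rational data and letters $a\in\{0,\dots,Q-1\}$, one of which is called $\#$. The input $v\in\mathbb R^m$ may depend on all letters up to and including $a$. The matrix $E$ copies $v$ into a block $b$ of coordinates. For some integer $\Lambda$, the following must hold.

(i) $\|M_a\|_1\le1$ for $a\ne\#$.

(ii) $M_\#=\xi^\circ o^\top$, where $\xi^\circ$ is simple and vanishes on the block $b$, $1\le\|\xi^\circ\|_1\le\Lambda$, and $\|o\|_\infty\le\Lambda$.

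(iii) Starting from $\xi^\circ$, some causal policy keeps $|o^\top\xi|\le1$ and $\sum\|v\|_1\le\Lambda$ along every word without $\#$.

We call $o^\top\xi$ the *payoff*. A *round* starts in a state $z\xi^\circ+Ev$ and ends with the next $\#$. At that moment the payoff becomes the *amplitude* $z$ of the next round.

To obtain a plant with $\Theta=[-1,1]$, we adapt the two-matrix encoding of [7]. For $x=(\xi_0,\dots,\xi_{Q-1},\beta)$ with $\beta\in\mathbb R^m$, let
$$\begin{aligned}\hat A_+x&=(0,\xi_0,\dots,\xi_{Q-2},0),&\hat A_-x&=\Big(\sum_aM_a\xi_a+E\beta,\,0,\dots,0\Big),\\A(\theta)&=\lambda\Big(\tfrac{1+\theta}2\hat A_++\tfrac{1-\theta}2\hat A_-\Big),&Bu&=(0,\dots,0,u).\end{aligned}\tag{6}$$

**Lemma 10.** Let $\mathbb X$ and $\mathbb U$ be $\infty$-norm balls of radius $2\Lambda^2$. For every $\lambda\in(0,1)$, the plant (6) has a $\lambda$-contractive set containing $(2n\Lambda^4)^{-1}\mathbb B$.

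Each admissible margin therefore gives an instance, with $L=\lceil\log_2(2n\Lambda^4)\rceil$.

**Definition 11.** A round system *tests* $f$ with gain $G$ in $\tau$ letters if every $w$ has a word $\pi(w)$ without $\#$ and a simple vector $h(w)$ with the following property. Let a round start with amplitude $z>0$ under any causal policy, and let $\xi(w)$ be the state after $\pi(w)$. If $f(w)$ is defined and
$$(-1)^{f(w)}h(w)^\top\xi(w)\le z/8,\tag{7}$$
then $\pi(w)$ extends to a round of at most $\tau$ letters with payoff at least $Gz$.

**Lemma 12.** Let a round system test $f$, with $\pi$ and $h$ computed by a circuit of size $s_0$, and let $\lambda^{Q\tau}G\ge13/12$. If a weakly safe scheme has cost $C$ on the resulting instance $I$, then $f$ is computed on its domain by a circuit of size $s_0+C\cdot\mathrm{poly}(|I|+\tau)$. The polynomial depends only on the scheme.

Two round systems are needed. In the first, the difficulty is that the scheduling signal is adversarial, whereas the protocol needs fair coins. We let the controller bet on the coins. It can then hedge against every false proof by the replication argument for binomial markets [13]. The use of competing players to simulate interactive proofs appears in [14].

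**Proposition 13.** A function proved by a protocol of length $T$ is tested by a round system with $m=1$, $Q=5$, $\Lambda=T$ and dimension $O(T^3)$, with gain $7/6$ in $T+1$ letters.

The second construction needs a protocol without coins, but its gain grows with the number of inputs.

**Proposition 14.** Let $m\ge1$. A function proved by a protocol of length $T$ without coin moves is tested by a round system with $m$ inputs, $Q=6$, $\Lambda=1024mT$ and dimension $O(m^2T^4)$, with gain $3\lfloor\sqrt m\rfloor$ in $1026T$ letters.

In both constructions, $\pi$ and $h$ have circuits of size polynomial in $m$ and $T$.

### 4.3 Main result

**Lemma 15.** There are protocols for the following functions.

(i) Any language in $\mathsf{PSPACE}$, with polynomial length.

(ii) Satisfiability of 3-CNF formulas with $\nu$ variables, each occurring at most three times, with length $\nu(\log\nu)^{O(1)}$.

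(iii) The bits of the error pattern in decoding a fixed binary linear code of length $\nu$ below half its minimum distance, with length $O(\nu)$ and no coin moves.

The sharpest bound uses an exponential form of the hardness of decoding with preprocessing, a problem studied in [15]. This form is unproved. It agrees with the exponential cost of all known decoders for random linear codes.

**Assumption 16.** There is a $c_0>0$ such that, for all large $\nu$, some binary linear code of length $\nu$ cannot be decoded below half its minimum distance by a circuit with fewer than $2^{c_0\nu}$ gates.

**Theorem 17.** Consider the instances with $\Theta=[-1,1]$.

(i) There is a scheme with on-line cost $(2m)^{O(1/\varepsilon)}$ whose controllers are safe and exponentially stabilizing on $S_\lambda$.

(ii) Under Assumption 16, there is a $c>0$ with the following property. Every weakly safe scheme with on-line cost $C(m,\varepsilon)$ has an $\varepsilon_0>0$ such that
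$$C(m,\varepsilon)\ge(2m)^{c/\varepsilon}\qquad\text{for all }m\ge1\text{ and all admissible }\varepsilon\le\varepsilon_0.$$

(iii) A weakly safe scheme with on-line cost polynomial in $1/\varepsilon$ exists if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. The same holds for the instances with $m=1$.

(iv) If the instances with $m=1$ have a weakly safe scheme with on-line cost $2^{O(\varepsilon^{-\gamma})}$ for some $\gamma<1$, then 3-SAT with $\nu$ variables has circuits of size $O(2^{\delta\nu})$ for every $\delta>0$.

By (iii), an unconditional superpolynomial lower bound would prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

Statement (iii) also limits periodic tubes as in [2]. Suppose that every instance had such a controller, safe on $2^{-|I|}S_\lambda$, whose LPs have bit size polynomial in $|I|$ and $1/\varepsilon$. The bit count in the proof of Corollary 6 would give polynomial on-line cost, whatever the period. Hence $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ would follow.

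## 5 Numerical illustration

Table 1 lists the size of (3) for $m=1$, $q=2$, $\alpha=1$ and $t=1$. In this case (5) reads $(1+4N)\lambda^N\le1/2$. The numbers apply to every such plant that has a $\lambda$-contractive set, regardless of its state dimension.

| $\lambda$ | $N$ | Variables | Terminal inequalities (at most) |
|---|---|---|---|
| 0.3 | 3 | 15 | 48 |
| 0.5 | 6 | 127 | 768 |
| 0.7 | 14 | 32 767 | 458 752 |
| 0.9 | 59 | $2^{60}-1$ | $59\cdot2^{60}$ |

*Table 1. Size of the LP, not counting state and input constraints.*

The controller is practical only for large margins. Under Assumption 16, exponential growth in $1/\varepsilon$ is unavoidable in the worst case for every weakly safe scheme.

## 6 Conclusion

Finite-step contraction removes the state dimension from the exponent of the on-line cost, without losing any part of the maximal contractive set. For one scheduling variable and symmetric constraints, the worst-case cost is $(2m)^{\Theta(1/\varepsilon)}$ under a decoding hypothesis, and polynomial cost is equivalent to $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. The off-line effort was not bounded, and neither rate bounds nor preview of the scheduling signal were considered.

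## Appendix. Proofs

**Proof of Lemma 4.** The functions $y\mapsto(f^\top y)^t$, $f\in\mathcal F$, are homogeneous polynomials of degree $t$ on $\mathcal E$. Their span therefore has dimension at most $D$. If it is zero, the claim is trivial. Otherwise, choose among these functions a basis of the span with the largest absolute determinant, and let $\mathcal F'$ index it. By Cramer's rule, each of the functions is a combination of this basis with coefficients in $[-1,1]$. Hence $|f^\top y|^t\le D\max_{f'\in\mathcal F'}|f'^\top y|^t$. ∎

**Proof of Theorem 5.** Put $\rho=\psi_S(x)$. Applying Definition 2 along the tree gives $u^*_\omega\in\rho\mathbb U$ and $x^*_\omega\in\lambda^{|\omega|}\rho S$. Since $-S\subseteq\alpha S$, the leaves satisfy $\|x^*_\omega\|_S\le\alpha\lambda^N\rho$. By (2), this tree is feasible in (3) with $\gamma=\rho$. An optimal tree $(x_\omega,u_\omega)$ therefore has $\gamma\le\rho$.

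Both trees have the same root, so $x_\omega-x^*_\omega\in\mathcal E_\omega$ at each leaf. Moreover, $|f^\top(x_\omega-x^*_\omega)|\le2\alpha\lambda^N\rho$ for $f\in\mathcal F_\omega$. Lemma 4, (2) and (5) give
$$\psi_S(x_\omega)\le\|x^*_\omega\|_S+\|x_\omega-x^*_\omega\|_S\le\alpha(1+4D^{1/t})\lambda^N\rho\le\rho/2.$$

By (4) and induction, $x(jN+i)=\sum_{|\omega|=i}\eta_\omega x_\omega$ for $0\le i\le N$. By convexity, the states and inputs of this period lie in $\rho\mathbb X$ and $\rho\mathbb U$, and $\psi_S(x(jN+N))\le\rho/2$. Induction over the periods completes the proof. ∎

**Proof of Corollary 6.** Let $l=\lceil\log_2(2m)\rceil$ and $t=\lceil N/l\rceil$. Then $l\le m$ and $l\le N$, so
$$D^{1/t}\le e(1+mN/t)\le e(1+m^2)\le6m^2\le8^l.$$
Thus $D\le8^{N+l}\le64^N$. The left side of (5) is at most $25\alpha m^2e^{-\varepsilon N}\le1/2$. The numbers of variables and terminal inequalities follow by counting nodes.

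For an instance, $2^{-L}\mathbb B\subseteq S\subseteq R_0\mathbb B$ with an integer $R_0\le2^{\mathrm{poly}(|I|)}$. Let $\mathcal F$ consist of all points of the grid $(4nR_0)^{-1}\mathbb Z^n$ in the dual unit ball of $\|\cdot\|_S$. These points have polynomial bit length. Given $x$, take a dual unit vector $f$ with $f^\top x=\|x\|_S$, and round $3f/4$ to the grid. The rounding error has dual norm at most $1/4$, which proves (2).

The LP therefore has bit size $s\le(64q)^N\mathrm{poly}(|I|+N)$. It can be solved in time polynomial in $s$ and the bit length of $x$ [16]. The selected optimizer is a vertex, and $x$ enters only the right-hand side, linearly. Hence the optimizer equals $Kx$ for a matrix $K$ of bit size $\mathrm{poly}(s)$. The multipliers have bit size $\mathrm{poly}(|I|+p)$. Each period thus adds at most $\mathrm{poly}(s+p)$ bits to the numerators and the common denominator of the state. Consequently, $u(k)$ has a circuit of size $\mathrm{poly}(s+k+p)$. ∎

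**Proof of Lemma 8.** Treat the output of each AND gate as the product of its two listed inputs. A record $\omega$ is correct if and only if every listed input equals the value on its wire and the output wire equals one. This follows by induction along the circuit.

These are at most $T$ equations $e_i(\omega)=0$ over $\mathbb F_2$. Each is affine in the bits $\omega_j$ and the products $\omega_{j-1}\omega_j$. Let $R\in[T/\delta,2T/\delta)$ be a power of two. For each $\zeta\in\mathbb F_R$, one automaton accumulates $\sum_ie_i(\omega)\zeta^{i-1}$ by storing the position, the previous bit and the partial sum. It accepts if exactly $T$ bits have been read and the sum is zero. Longer strings lead to a rejecting sink. For an incorrect record, the polynomial in $\zeta$ is nonzero and has fewer than $T\le\delta R$ roots. ∎

**Proof of Lemma 10.** Let $V(\xi)$ be the infimum, over causal policies started at $\xi$, of the supremum of the $1$-norm of the state over all finite words. Clearly $V(\xi)\ge\|\xi\|_1$.

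For an upper bound, use $v=0$ up to and including the first $\#$. The state becomes $z\xi^\circ$ with $|z|\le\Lambda\|\xi\|_1$. In every later round, use the policy of Definition 9(iii) multiplied by the amplitude, with $v=0$ at $\#$. Then $|z|$ never increases, and the norm of the state stays below $2\Lambda|z|$. Hence $V(\xi)\le2\Lambda^2\|\xi\|_1$.

Policies can be scaled and added, so $V$ is a norm. Splitting off the first step gives
$$\min_vV(M_a\xi+Ev)\le V(\xi)\qquad\text{for all }a,\ \xi,\tag{8}$$
where the minimum is attained because $E$ is injective. Define
$$S=\Big\{x\ \Big|\ \sum_aV(\xi_a)\le1,\ \ V\Big(\sum_aM_a\xi_a+E\beta\Big)\le1\Big\}.$$
Since $\|M_a\|_1\le\Lambda^2$ for all $a$, we have $(2n\Lambda^4)^{-1}\mathbb B\subseteq S\subseteq2\Lambda^2\mathbb B$.

Let $x\in S$, and let $\xi'_a$ be the blocks of $\hat A_\pm x$. For either sign, $\sum_aV(\xi'_a)\le1$. Choose $v_a$ from (8) for the pair $(a,\xi'_a)$, and put $\hat u=\sum_av_a$. Then $\hat A_\pm x+B\hat u\in S$, and in particular $\hat u\in\mathbb U$. The input $\lambda\hat u$ satisfies Definition 2 for $\theta=\pm1$. Convexity covers the other values of $\theta$. ∎

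**Proof of Lemma 12.** The scaled state $\hat x(k)=\lambda^{-k}x(k)$ evolves with the matrices $\hat A_\pm$ and the input $\lambda^{-k-1}u(k)$. Encode the letter $a$ by $a$ scheduling values $+1$ followed by one value $-1$. If $\xi_1,\dots,\xi_{Q-1}$ vanish before this word, they vanish after it, and $\xi_0$ has become $M_a\xi_0+Ev$. Here $v$ is the content of $\beta$ just before the last step. Every controller thus induces a causal policy for the round system.

Start at $x(0)=(z_0\xi^\circ,0,\dots,0)$ with $z_0=2^{-|I|-L}$. This point lies in $2^{-|I|}S_\lambda$. At the start of each round, if some $w$ in the domain of $f$ satisfies (7), play the round provided by Definition 11. It takes at most $Q\tau$ time steps, so it multiplies $\lambda^kz$ by at least $13/12$.

At the start of every round, safety implies $\lambda^kz\le\|x(k)\|_1\le2n\Lambda^2$. The procedure therefore stops after $O(|I|)$ rounds. At that point,
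$$(-1)^{f(w)}h(w)^\top\xi(w)>z/8\ge z_0/8\qquad\text{for all }w\text{ in the domain of }f.\tag{9}$$

Hard-wire $x(0)$ and the scheduling prefix played so far. On input $w$, append the encoding of $\pi(w)$, pad to a common length $k_0=O(Q\tau|I|)$, and evaluate the controller's circuits for all times up to $k_0$. Simulate the scaled plant with the resulting inputs up to the end of $\pi(w)$. Input errors are amplified by at most $2^{\mathrm{poly}(|I|+\tau)}$. A polynomial precision $p$ therefore determines $h(w)^\top\xi(w)$ to within $z_0/8$. By (9), its sign gives $f(w)$. ∎

**Proof of Proposition 13.** *Construction.* The letters are the data letters $\mathsf d_0,\mathsf d_1$, the coin letters $\mathsf c_0,\mathsf c_1$, and $\#$. In a record, $\sigma$ and the coin moves are written with coin letters, and all other bits with data letters. Use the checker with $\delta=1/4$, and send a letter of the wrong type to the rejecting sink.

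The state consists of the checker, a scalar account $s$, and the input register $b$, which holds the stake on the next letter. Every letter other than $\#$ advances the checker and replaces $b$ by $v$. A data letter leaves $s$ unchanged, and $\mathsf c_i$ gives $s^+=s-(-1)^ib$. In $\xi^\circ$, the checker is in its initial state and $s=b=0$. The payoff is $4/3$ times the sum of $s$ and the accepting weight. Properties (i) and (ii) of Definition 9 hold with $\Lambda=T$.

*Property (iii).* We give a policy that keeps $|s+\mathrm{acc}|\le3/4$. It stakes zero unless the word so far has the prescribed types and the next position calls for a coin letter. After $w$, it stakes $(-1)^{F(w)}/4$. There are three cases.

- No properly typed claim has been made. Then $s=0$ and $\mathrm{acc}\le1/4$.
- The claim is $F(w)$. Then $s=-1/4$. The policy stops betting, so $s+\mathrm{acc}\in[-1/4,3/4]$.
- The claim is $\sigma=1-F(w)$. Then $s=1/4$, and the policy hedges as follows.

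Put $K=1/2-s$, and let $y'$ be the moves read before any type error. The policy maintains
$$\mathrm{val}(w,\sigma,y')\le K\le1.$$
This holds initially, since $K=1/4$. A prover move cannot increase the value. Before a coin move, the values $p_0,p_1$ of the two extensions satisfy $(p_0+p_1)/2\le K\le1$. Hence there are $K_i\in[p_i,1]$ with mean $K$. The stake $(K_0-K_1)/2$ changes $K$ into $K_i$ on the letter $\mathsf c_i$, which preserves the invariant.

On a correct record the value is one, so $K=1$ and $s+\mathrm{acc}=1/2$. On every other word, $\mathrm{acc}\le1/4$ and $K\in[0,1]$, so $s+\mathrm{acc}\in[-1/2,3/4]$. In all cases the absolute stakes sum to at most $T$.

*Test.* Let $\pi(w)$ be $w$ in data letters, and let $h(w)$ select $b$. If (7) holds, play the claim $f(w)$, after which $s\ge-z/8$. The value of this position is one. At each prover move, choose an extension of value one. At each coin move both extensions have value one, so choose $i$ with $(-1)^ib\le0$. The account then never decreases. Complete a correct record and play $\#$. The payoff is at least $\frac43(z-z/8)=\frac76z$. ∎

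**Proof of Proposition 14.** Put $\mu=\lfloor\sqrt m\rfloor$, $\delta=1/(8\mu)$, $J=1024T$ and $d=mJ$.

*Fingerprints.* We use a variant of small-bias sets [17]. Let $\varphi_i(w)=(-1)^{a_i\cdot w+c_i}$ for $1\le i\le d$, and $\varphi_i=0$ for other $i$. We claim that $a_i\in\mathbb F_2^\nu$ and $c_i\in\mathbb F_2$ can be chosen such that
$$\Big|\sum_i\varphi_i(w')\,\varphi_{i+\Delta}(w)\Big|\le\delta d\tag{10}$$
for all $w,w'$ and all $\Delta\in m\mathbb Z$, except when $\Delta=0$ and $w=w'$.

Choose them uniformly at random. The nonzero terms in (10) are then independent uniform signs. For $\Delta=0$, this holds because $w\ne w'$. For $\Delta\ne0$, the $i$-th term contains the bit $c_{\max(i,i+\Delta)}$, which occurs in no earlier term. By Hoeffding's inequality, (10) fails with probability at most $2e^{-\delta^2d/2}\le2e^{-8T}$. There are at most $2J\cdot4^T$ nontrivial cases, and $4096\,T\,4^Te^{-8T}<1$ for $T\ge2$. This proves the claim.

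*Construction.* The letters are the data letters $\mathsf d_0,\mathsf d_1$, the claim letters $\mathsf c_0,\mathsf c_1$, a load letter $\mathsf{ld}$, and $\#$. Each letter replaces $b$ by $v$. There are three further components, which respond to the letters other than $\#$ as follows.

- The *writer* has registers $W_0,\dots,W_{\nu+J}\in\mathbb R^d$. For $j<\nu$, the letter $\mathsf d_e$ moves $W_j$ to $W_{j+1}$ and multiplies coordinate $i$ by $(-1)^{e\,a_{i,j+1}}$. For $\nu\le j<\nu+J$, the letter $\mathsf{ld}$ moves $W_j$ to $W_{j+1}$. Any content that a letter does not move is erased.
- The *shift register* $r\in\mathbb R^d$ becomes $(r_{m+1},\dots,r_d,b)$ on $\mathsf{ld}$. Every other letter erases it.
- The *reader* consists of $d$ copies of the checker with error $\delta$, for records ordered as $(\sigma,w',y,g)$. Put $\zeta=W_{\nu+J}-(-1)^\sigma r$, using the contents before the letter. The letter $\mathsf c_\sigma$ overwrites copy $i$ by $\zeta_i$ times the state of the checker after reading $\sigma$. Data letters advance all copies. In copy $i$, the transitions that read $w'$ carry signs whose product is $\varphi_i(w')$. The letter $\mathsf{ld}$ erases the reader.

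In $\xi^\circ$, we set $W_0=((-1)^{c_i})_i$ and all other components to zero. The payoff is $4\mu/d$ times the total accepting weight of the reader. After $\mathsf c_\sigma$ followed by a data word $\omega$ beginning with $w'$, the payoff is therefore
$$\frac{4\mu}{d}\;\varphi(w')^\top\zeta\ \mathrm{acc}(\sigma\omega).\tag{11}$$
In all other situations within a round it is zero. For $a\ne\#$, every column of $M_a$ has absolute sum at most one. Thus (i) and (ii) of Definition 9 hold with $\Lambda=d$. The dimension is $O(dT^3/\delta^2)=O(m^2T^4)$.

*Property (iii).* After the word $w\,\mathsf{ld}^j$ with $0\le j<J$, let $b$ hold $(-1)^{F(w)}$ times the $(j+1)$-th block of $m$ coordinates of $\varphi(w)$. Use $v=0$ after all other words. The total input is at most $d$.

Then $r$ vanishes unless the word read is $w\,\mathsf{ld}^j$ for some $j\ge1$, in which case $r_i=(-1)^{F(w)}\varphi_{i+m(j-J)}(w)$. The register $W_{\nu+J}$ equals $\varphi(w)$ after $w\,\mathsf{ld}^J$ and vanishes otherwise. At a claim letter, one of three cases therefore occurs.

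- $\zeta=0$.
- Up to sign, $\zeta$ is a shift of $\varphi(w)$ by some $\Delta\ne0$. Then $|\varphi(w')^\top\zeta|\le\delta d$ by (10).
- $\zeta=2\varphi(w)$ and $\sigma\ne F(w)$. If $w'\ne w$, then $|\varphi(w')^\top\zeta|\le2\delta d$ by (10). If $w'=w$, no correct record exists, because without coin moves a value of at most $1/4$ is zero. Hence $\mathrm{acc}\le\delta$.

In each case, (11) has magnitude at most $8\mu\delta=1$.

*Test.* Let $\pi(w)=w\,\mathsf{ld}^J$ and $h(w)^\top\xi=\varphi(w)^\top r/d$. If (7) holds, play a correct record with $\sigma=f(w)$ and $w'=w$, followed by $\#$. By (11), the payoff is at least $4\mu(z-z/8)\ge3\mu z$. The round has $\nu+J+T+1\le1026T$ letters. ∎

**Proof of Lemma 15.** (i) By Shamir's theorem [18], every language in $\mathsf{PSPACE}$ has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/4$. So does its complement. Let $\sigma$ select which of the two is verified. Ignored moves can be inserted to give both the same schedule.

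(ii) The question encodes the formula in $O(\nu\log\nu)$ bits, and malformed questions are rejected. For the claim "satisfiable", the prover supplies an assignment.

For the opposite claim we use the sum-check protocol [19]. Write each clause as $1-\prod(1-\text{literal})$, and let $\Phi$ be the product over all clauses. It has degree at most three in each variable, and its sum over $\{0,1\}^\nu$ is the number of satisfying assignments. Let $H\in[24\nu,48\nu)$ be a power of two. Coin moves select one of the first $H$ primes above $H$. The prover then proves that the sum is zero modulo this prime, with challenges drawn from $\{0,\dots,H-1\}$.

The protocol has perfect completeness. A nonzero count is at most $2^\nu$ and so has at most $\nu$ prime divisors. The soundness error is therefore at most $\nu/H+3\nu/H<1/4$. The verifier performs $O(\nu)$ operations on numbers of $O(\log\nu)$ bits. Sorting networks check the encoding and route the assignment or the challenges to the literals. All of this takes $\nu(\log\nu)^{O(1)}$ gates.

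(iii) The question consists of a received word and a mask, both in $\mathbb F_2^\nu$. The prover supplies an error pattern. The verifier checks that subtracting it gives a codeword, that its weight is below half the minimum distance, and that its inner product with the mask is $\sigma$. At most one pattern passes the first two checks, so at most one claim can be accepted. The syndrome needs only XOR gates. The zero test, the weight and the inner product need $O(\nu)$ AND gates. Unit masks give the individual bits. ∎

**Proof of Theorem 17.** Statement (i) follows from Theorem 5 and Corollary 6 with $q=2$.

(ii) Let $\nu=\lfloor c_1\ln(2m)/\varepsilon\rfloor$, and take a hard code of length $\nu$ from Assumption 16. For a sufficiently small absolute constant $c_1$, the protocol of Lemma 15(iii) satisfies $\varepsilon T\le10^{-5}\ln(2m)$. Apply Proposition 14, with $\mu=\lfloor\sqrt m\rfloor$. Since $\lambda\ge e^{-2\varepsilon}$ and $2m\le(2\mu)^3$,
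$$\lambda^{Q\tau}\ge e^{-12312\,\varepsilon T}\ge(2m)^{-1/3}\ge\frac1{2\mu}.$$
Hence $\lambda^{Q\tau}G\ge3/2$. The instance has size $\mathrm{poly}(m+\nu)$, so Lemma 12 gives a decoder of size $C(m,\varepsilon)\,\mathrm{poly}(m+\nu)$.

We have $m\le e^{\varepsilon(\nu+1)/c_1}$, and $\nu\to\infty$ uniformly in $m$ as $\varepsilon\to0$. For small $\varepsilon$, the polynomial factor is therefore at most $2^{c_0\nu/2}$ for every $m$. Thus $C(m,\varepsilon)\ge2^{c_0\nu/2}\ge(2m)^{c/\varepsilon}$, with $c$ depending only on $c_0$ and $c_1$.

(iii), *necessity*. Apply Proposition 13 with $1/\varepsilon=70(T+1)$. Bernoulli's inequality gives $\lambda^{Q\tau}G\ge\frac{13}{14}\cdot\frac76=\frac{13}{12}$. By Lemma 12, a weakly safe single-input scheme with cost $C(\varepsilon)$ yields circuits of size
$$C\Big(\frac1{70(T+1)}\Big)\,\mathrm{poly}(T)\tag{12}$$
for every function proved by a protocol of length $T$. If $C$ is polynomial in $1/\varepsilon$, Lemma 15(i) gives $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

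(iii), *sufficiency*. Put $\varrho=2^{-L-3}$, so that $8\varrho\mathbb B\subseteq S_\lambda\subseteq\mathbb X$. Choose $N=\mathrm{poly}(|I|)/\varepsilon$ with $\lambda^N\mathbb X\subseteq\varrho\mathbb B$. Take a dyadic grid fine enough for two properties. First, rounding the initial state, the scheduling values and the inputs changes any $N$-step trajectory from $\mathbb X$ with inputs in $\mathbb U$ by at most $\varrho$. Second, rounding maps $\frac12\mathbb U$ into $\mathbb U$. A number of bits polynomial in $|I|+N$ suffices.

Consider the $N$-step game in which scheduling values and inputs are chosen alternately on this grid. The controller wins if its inputs lie in $\mathbb U$, the states lie in $\frac34\mathbb X$, and the final state lies in $2\varrho\mathbb B$. From the rounding of any $x\in\frac12S_\lambda$, it wins by rounding the contractive policy for $x$.

Now apply any winning strategy to the true plant, giving it the rounded scheduling values. The true state stays in $\frac78\mathbb X$ and ends in $3\varrho\mathbb B\subseteq\frac12S_\lambda$. Restarting the game every $N$ steps is therefore safe on $\frac12S_\lambda$.

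The game has polynomial depth and positions of polynomial size. Its lexicographically first winning move, taken to be zero if none exists, is thus computable in space $\mathrm{poly}(|I|+1/\varepsilon)$. If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, this move has circuits of size $\mathrm{poly}(|I|+1/\varepsilon)$. The true state is obtained from $x(0)$, the scheduling values and the dyadic inputs in polynomial time. Hence the on-line cost is polynomial in $1/\varepsilon$.

(iv) By (12) and Lemma 15(ii), formulas with $\nu$ variables, each occurring at most three times, are decided by circuits of size $2^{o(\nu)}$. Every 3-CNF formula with $O(\nu)$ clauses reduces to such a formula with $O(\nu)$ variables, by linking copies of each variable in a cycle of implications. By the sparsification lemma [20], for each $\delta>0$, a 3-CNF formula on $\nu$ variables is a disjunction of at most $2^{\delta\nu}$ formulas with $O_\delta(\nu)$ clauses, computable in time $2^{\delta\nu}\mathrm{poly}(\nu)$. Since $\delta$ is arbitrary, the claim follows. ∎

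## References

[1] P. O. M. Scokaert and D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automatic Control*, 43, 1998.

[2] J. Hanema, M. Lazar and R. Tóth. Stabilizing tube-based model predictive control: terminal set and cost construction for LPV systems (extended version). arXiv:1702.05393, 2017.

[3] J. Hanema, M. Lazar and R. Tóth. Heterogeneously parameterized tube model predictive control for LPV systems. arXiv:1910.08449, 2019.

[4] Y. Abdelsalam, S. Subramanian and S. Engell. Periodic scenario trees: a novel framework for robust periodic invariance and stabilization of constrained uncertain linear systems. arXiv:2405.16543, 2024.

[5] S. Grammatico and G. Pannocchia. Linear model predictive control based on polyhedral control Lyapunov functions: theory and applications. arXiv:1208.2429, 2012.

[6] T. Alves Lima, M. Della Rossa and A. Girard. Feedback stabilization of switched systems under arbitrary switching: a convex characterization. arXiv:2506.03759, 2025.

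[7] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.

[8] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

[9] M. E. Villanueva and B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[10] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[11] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

[12] A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3, 1993.

[13] J. C. Cox, S. A. Ross and M. Rubinstein. Option pricing: a simplified approach. *Journal of Financial Economics*, 7, 1979.

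[14] U. Feige and J. Kilian. Making games short. *Proc. STOC*, 1997.

[15] J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Information Theory*, 36, 1990.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Computing*, 22, 1993.

[18] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39, 1992.

[19] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

[20] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.
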